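\documentclass[conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Which Sensor Should Be Secured?\\ Ranking Linear Sensors by Change-Time Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two known linear sensors respond to the same change in occupancy, both are masked by white Gaussian noise, and only one can be secured. This paper determines when the choice is independent of the attacker's prior and of the common noise level. For a change time in a finite window, one sensor gives a mean-square error no larger than the other's, for all priors and noise levels, if and only if it passes at least as much energy for every unimodal input pulse. Comparing Chapman--Robbins bounds tests only rectangular pulses, and can be wrong by a factor polynomial in the window length. A second test, with sawtooth inputs, covers all attacks on an infinite record. If both sensors are stable and one of them, having no zeros on the unit circle, wins this test by a margin, then at small noise its output can be converted into an exact sample of the other's. One conversion serves all change times, with no bound on the window. Both tests are solved for stable one-state sensors with nonnegative poles.
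\end{abstract}

\section{Introduction}

Temperature and humidity records from a building reveal when its residents come home. Alisic, Molinari, Par\'e and Sandberg~\cite{alisic} model an arrival as a step input to a linear system, and use the Chapman--Robbins inequality to bound the variance of any estimate of the change time from below. Their defender can secure only one type of sensor, and chooses it with the help of these bounds. The bounds also indicate that slow systems leak more than fast ones. The method is extended to multivariable systems in~\cite{alisic2}, and an online notion of privacy for abrupt changes is studied in~\cite{russo}. However, an inequality between two lower bounds does not order the errors that they bound. We ask when one sensor really is less private than another.

This is a question about the comparison of experiments~\cite{blackwell,torgersen}. If the input can be any vector, one linear Gaussian experiment is better than another for all purposes exactly when the difference of their information matrices is positive semidefinite~\cite{hansen}. For stable sensors this means that one Bode magnitude plot lies above the other, which fails even for the slow and fast systems compared in~\cite{alisic}. Weaker orders come from restricting the decision problems; see~\cite{lehmann}, and~\cite{pie} for a recent instance with Gaussian examples. The order in~\cite{lehmann} needs monotone likelihood ratios, which a noisy trajectory does not have in general. Sufficient conditions on the observation distributions for a smaller mean-square error under every prior are given in~\cite{krishnamurthy}. Mutual information is known to be monotone in the pairwise distances between the signals~\cite{aishwarya}.

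Our first result is a necessary and sufficient condition for the mean-square error of a change time, under all priors and noise levels. The sensors must be compared on unimodal input pulses. The same test then orders the absolute error and the probability of missing by more than a given tolerance. It proves the claim of~\cite{alisic} about slow systems for the optimal errors themselves. It also shows that pairwise distances, on which the bound in~\cite{alisic} rests, are the wrong test in general.

Our second result concerns attackers with arbitrary goals. Lowering Gaussian noise is equivalent to repeating the experiment. Dominance under many repetitions is characterized, up to boundary cases, through R\'enyi divergences: for two hypotheses in~\cite{mu}, for finitely many hypotheses and outcomes in~\cite{farooq}, and on continuous sample spaces in~\cite{haapasalo}. There the set of hypotheses is fixed and finite, and the number of repetitions may depend on it. Here there are infinitely many change times and the likelihood ratios are unbounded. For stable sensors, the stronger of which has no zeros on the unit circle, we show that the necessary condition of~\cite{mu}, strengthened by any margin, is sufficient below a noise level that does not depend on the number of change times.

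Both proofs start from the Gaussian interpolation of Slepian and Kahane~\cite{slepian,kahane}, with a smoothed minimum as in~\cite{chatterjee}. For quadratic loss the resulting derivative formula is known~\cite{payaro}. The work lies in identifying which matrices can occur in the derivative.

Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:prob} states the problem. The results are in Section~\ref{sec:main} and are applied to the examples in Section~\ref{sec:rev}. Section~\ref{sec:end} concludes, and the longer proofs are collected in the Appendix.

\section{Motivating Example}\label{sec:ex}

\subsection{A Slow and a Fast Sensor}
Let two sensors have transfer functions $\gamma_1/(z-0.9)$ and $\gamma_2/z$, and the same noise variance. When $\gamma_1=\gamma_2$, any two arrival times are easier to tell apart with the slow sensor. Yet the fast sensor has the larger gain at high frequencies. A defender who secures the slow sensor would like to know whether some attacker benefits from this choice.

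\subsection{Two Regulated Rooms}
Suppose that a controller removes the effect of the occupant after a short time, so that the noise-free outputs are
\begin{equation}\label{eq:rooms}
 y^{(1)}_k=2(u_{k-1}-u_{k-2}),\qquad y^{(2)}_k=u_{k-1}-u_{k-4}.
\end{equation}
The responses to two arrivals $\tau$ samples apart are at squared distance $8$ for the first sensor and $2\min(\tau,3)\le 6$ for the second. The bound in~\cite{alisic} therefore says to secure the first. We will see that, for six equally likely arrival times and large noise, the second sensor gives the better estimate.

\section{Problem Formulation}\label{sec:prob}

For $i=1,2$, consider the sensor
\begin{equation}\label{eq:model}
M_i:\begin{cases}
x_{k+1}=A_ix_k+B_iu_k\\
\hspace{11pt}y_k=C_ix_k+\sigma\xi_k,
\end{cases}
\end{equation}
observed for $0\le k\le N$. The models, the initial states and $\sigma>0$ are known, and the $\xi_k$ are independent and standard Gaussian. The output may be a vector, so $M_i$ may be a group of sensors. Unequal noise variances are absorbed into $C_i$. The input is $u_k=0$ for $k<k^*$ and $u_k=1$ for $k\ge k^*$. Unless stated otherwise, $k^*\in\{0,\dots,K\}$ for a finite $K$ with $1\le K\le N$. We allow $N=\infty$ when $A_1$ and $A_2$ are stable, that is, have spectral radius below one.

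For a test input $f=(f_0,\dots,f_{K-1})$, extended by zeros, define the output energy
\begin{equation}
 \En_i(f)=\sum_{k=1}^N\Big|\sum_{l<k}C_iA_i^{k-1-l}B_if_l\Big|^2=f^\top R_if ,
\end{equation}
where $R_i$ is symmetric. For unbiased estimators the bound in~\cite{alisic} is $\max_\tau \tau^2/(\mathrm e^{\mathcal S(\tau,M_i)}-1)$, with
\begin{equation*}
 \mathcal S(\tau,M_i)=\En_i(\one_{[k^*,k^*+\tau)})/\sigma^2 .
\end{equation*}
It thus uses the energies of rectangular inputs only.

We say that $M_1$ \emph{leaks at least as much as} $M_2$ if, for every $\sigma$ and every estimator $\psi_2$ based on $M_2$, some estimator $\psi_1$ based on $M_1$ satisfies
\begin{equation}\label{eq:leak}
 \E_k(\psi_1-k)^2\le \E_k(\psi_2-k)^2,\qquad k=0,\dots,K.
\end{equation}
Here $\E_k$ is the expectation when $k^*=k$. We write $\mmse_i$ for the least mean-square error with $M_i$ under a given prior $\pi$ on $k^*$.

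For $N=\infty$ we also use a stronger notion, with no window. We say that $M_1$ \emph{simulates} $M_2$ at noise level $\sigma$ if one Markov kernel maps the output law of $M_1$ to that of $M_2$ for every $k^*\in\{0,1,2,\dots\}$. Any attack on $M_2$ can then be carried out on $M_1$ with the same distribution of outcomes.

\begin{prob}\label{prob}
Which conditions on the two models make $M_1$ leak at least as much as $M_2$, and which make it simulate $M_2$?
\end{prob}

\begin{rem}
A constant estimator has zero variance, so any comparison must account for bias. Definition~\eqref{eq:leak} adds the squared bias to the variance. Simulation reproduces both separately.
\end{rem}

\section{Main Results}\label{sec:main}

Call $f$ a \emph{pulse} if it is nonnegative, nondecreasing up to some index, and nonincreasing from that index on. Call a finite loss $L(d,k)\ge0$ \emph{single crossing} if, for any decisions $d$ and $d'$, the sequence $k\mapsto L(d,k)-L(d',k)$ changes sign at most once, zeros being ignored.

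One example is the error in deciding whether the resident was home by a given time. Another is $L(d,k)=h(d-k)$, with $h$ nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Indeed, for $d<d'$ the difference is nonpositive for $k\le d$, nondecreasing on $[d,d']$, and nonnegative for $k\ge d'$.

\begin{thm}[Pulse test]\label{thm:pulse}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\En_1(f)\ge\En_2(f)$ for every pulse $f\in\R^K$.
\item[(ii)] For every $\sigma$, every prior and every single-crossing loss, the Bayes risk with $M_1$ is at most that with $M_2$.
\item[(iii)] $M_1$ leaks at least as much as $M_2$.
\item[(iv)] For every prior, $\mmse_1\le\mmse_2$ when $\sigma$ is large enough.
\end{enumerate}
\end{thm}
\begin{proof}
The argument is in Appendix~B.
\end{proof}

In particular, a ranking that holds for all priors under heavy noise holds at every noise level, and for every single-crossing loss.

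\subsection{When the Bound Ranks Correctly}

For $0\le i\le j\le K$, let $D(i,j)=\En_1(\one_{[i,j)})-\En_2(\one_{[i,j)})$. Rectangles are pulses, so $D\ge0$ is necessary for (i). Monotonicity of $D$ is sufficient.

\begin{cor}\label{cor:gap}
If $D(i,j)$ does not decrease when $[i,j)$ is enlarged, then $M_1$ leaks at least as much as $M_2$. This holds in particular for scalar outputs with $C_1A_1^kB_1\ge|C_2A_2^kB_2|$ for all $k$.
\end{cor}
\begin{proof}
Let $\Delta=R_1-R_2$. A pulse is a nonnegative combination of indicators of nested intervals. For $i\le i'\le j'\le j$, polarization gives
\begin{align*}
 2\,\one_{[i,j)}^\top\Delta\one_{[i',j')}={}&D(i,j')-D(i,i')\\
 &+D(i',j)-D(j',j)\ge0 ,
\end{align*}
which proves (i). Under the last hypothesis all entries of $\Delta$ are nonnegative, so $D$ is monotone.
\end{proof}

Proposition~2 of~\cite{alisic} states that increasing a positive, stable pole of a one-state system lowers the bound. By Corollary~\ref{cor:gap}, it never raises the optimal error, whatever the prior. On a finite record this remains true for integrators and unstable poles. It is also true for systems of any order with nonnegative matrices, when entries of $A$, $B$ or $C$ are increased.

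\subsection{When the Bound Misleads}

Without monotonicity, the sensor with the larger bound can be far less private.

\begin{prop}\label{prop:wrong}
Let $N=\infty$ and $\sigma=1$. For every $K$ there are scalar sensors with finite impulse responses such that $\mathcal S(\tau,M_1)>\mathcal S(\tau,M_2)$ for all $k^*$ and $\tau\ge1$, while under the uniform prior
\begin{equation*}
 \mmse_1\ge K^2/36,\qquad \mmse_2\le 258K^{15/8}.
\end{equation*}
\end{prop}
\begin{proof}
Put $V_1=\log(K+1)$, $V_2=\frac{48}{49}V_1$ and $s=\lceil K^{15/16}\rceil$. Let the step response of $M_1$ be one sample of energy $V_1$. Let that of $M_2$ be $8s$ equal consecutive samples of total energy $V_2$. Then $\mathcal S(\tau,M_1)=2V_1>2V_2\ge\mathcal S(\tau,M_2)$.

For $M_1$, let $\lambda_k$ be the likelihood ratio of $k^*=k$ against pure noise, and let $\bar\lambda$ be the average of the $\lambda_k$. Under pure noise the $\lambda_k$ are independent, with mean $1$ and second moment $K+1$, and
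\begin{equation*}
 \mmse_1=\frac1{2(K+1)^2}\sum_{i\ne j}(i-j)^2\,\E\big[\lambda_i\lambda_j/\bar\lambda\big].
\end{equation*}
Since $\E[\lambda_i\lambda_j\bar\lambda]\le3$, the Cauchy--Schwarz inequality gives $\E[\lambda_i\lambda_j/\bar\lambda]\ge1/3$. So $\mmse_1$ is at least a third of the prior variance $K(K+2)/12$.

For $M_2$, correlate the output with the unit-norm response to a step at $j$, for each multiple $j$ of $s$ in $[0,K]$, and report the maximizer. There are at most $2K^{1/16}$ scores. They have unit variance and nonnegative correlations. One has mean at least $\frac78\sqrt{V_2}$, and those with $|j-k^*|\ge8s$ have mean zero. Each of the latter exceeds the former with probability at most $\exp(-\frac{49}{256}V_2)\le K^{-3/16}$. The mean-square error is therefore at most $64s^2+2K^{15/8}\le258K^{15/8}$.
\end{proof}

\subsection{Attackers with Arbitrary Goals}

In this subsection and the next, $N=\infty$ and both sensors are stable, with transfer functions $G_i(z)=C_i(zI-A_i)^{-1}B_i$. Then $R_i$ is the $K\times K$ Toeplitz matrix with symbol $|G_i|^2$. Simulation at all noise levels leads back to the condition of~\cite{hansen}.

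\begin{prop}\label{prop:bode}
$M_1$ simulates $M_2$ at every noise level if and only if $|G_1|\ge|G_2|$ on the unit circle.
\end{prop}
\begin{proof}
This is shown at the end of Appendix~A.
\end{proof}

Less is needed at small noise. Call a finitely supported input $f$ a \emph{sawtooth} if $f_k>f_{k-1}$ for at most one $k\ge0$, where $f_{-1}=0$. A sawtooth falls from zero, jumps up once, and falls back to zero.

\begin{thm}[Sawtooth test]\label{thm:saw}
Let $N=\infty$ and let both sensors be stable.
\begin{enumerate}
\item[(a)] Suppose that $G_1$ does not vanish on the unit circle and that, for some $\varepsilon>0$, $\En_1(f)\ge(1+\varepsilon)\En_2(f)$ for every sawtooth $f$. Then there is $\sigma_0>0$ such that $M_1$ simulates $M_2$ at every $\sigma\le\sigma_0$.
\item[(b)] If $M_1$ simulates $M_2$ at some noise level, then $\En_1(f)\ge\En_2(f)$ for every sawtooth $f$.
\end{enumerate}
\end{thm}
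\begin{proof}
The argument is in Appendix~C.
\end{proof}

Part (b) is the Gaussian case of the necessary condition in~\cite[App.~K]{mu}. The new statement is (a), in which the simulation is exact and a single $\sigma_0$ covers infinitely many change times.

\begin{rem}\label{rem:nonlin}
If $|G_1|<|G_2|$ at some frequency, the simulator cannot be an affine map followed by independent additive noise. Such a simulator would also work for affine combinations of steps. The data processing inequality for relative entropy would then give $\En_1(f)\ge\En_2(f)$ for all finitely supported $f$.
\end{rem}

\subsection{One-State Sensors}

\begin{cor}\label{cor:one}
Let $N=\infty$ and $G_i(z)=\gamma_i/(z-a_i)$, with $0\le a_2<a_1<1$ and $\gamma_i\ne0$. Put $\rho=\gamma_1^2/\gamma_2^2$ and $\rho_0=(1+a_1)/(1+a_2)$.
\begin{enumerate}
\item[(a)] For any $K$, $M_1$ leaks at least as much as $M_2$ if and only if $\rho\ge(1-a_1^2)/(1-a_2^2)$.
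\item[(b)] $M_1$ simulates $M_2$ at all small $\sigma$ if $\rho>\rho_0$, and at no $\sigma$ if $\rho<\rho_0$.
\item[(c)] $M_1$ simulates $M_2$ at all $\sigma$ if and only if $\rho\ge\rho_0^2$.
\item[(d)] $M_2$ leaks at least as much as $M_1$ for every $K$ if and only if $\rho\le(1-a_1)^2/(1-a_2)^2$. It then simulates $M_1$ at all $\sigma$.
\end{enumerate}
\end{cor}
\begin{proof}
We have $(R_i)_{lm}=\gamma_i^2a_i^{|l-m|}/(1-a_i^2)$. The condition in (a) is the test on a unit impulse. When it holds, $R_1-R_2$ has nonnegative entries, so the test holds on all pulses.

On the unit circle, $|G_1|^2/|G_2|^2$ decreases from $\rho(1-a_2)^2/(1-a_1)^2$ at $z=1$ to $\rho/\rho_0^2$ at $z=-1$. Proposition~\ref{prop:bode} gives (c) and sufficiency in (d). Necessity in (d) follows from $\En_i(\one_{[0,\tau)})/\tau\to|G_i(1)|^2$.

The sawtooth $(-1,1)$ has energy $2\gamma_i^2/(1+a_i)$, which excludes $\rho<\rho_0$ in (b). It remains to show that $\En_1\ge\En_2$ on sawtooths when $\rho=\rho_0$, since any larger $\rho$ then supplies the margin. For $\rho=\rho_0$,
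\begin{equation*}
 \En_1(f)-\En_2(f)=\frac{\gamma_2^2}{1+a_2}\sum_{j\ge1}(a_1^j-a_2^j)\sum_{|l-m|\le j}f_lf_m .
\end{equation*}
A sawtooth is nonpositive before its jump and nonnegative from then on. Let $s_-$ and $s_+$ be the sums of $|f_l|$ over the $j$ nearest indices on the two sides. The inner sum is at least $s_-^2+s_+^2-2s_-s_+\ge0$.
\end{proof}

\section{Example Revisited}\label{sec:rev}

Table~\ref{tab} applies Corollary~\ref{cor:one} to the slow and fast sensors of Section~\ref{sec:ex}. With equal $\gamma_i$, we have $\rho=1$. Securing the slow sensor is then correct against every attacker with a single-crossing loss. However, at each noise level some attacker with another loss prefers the fast one. With equal steady-state gains, we have $\rho=0.01$, and securing the fast sensor is correct against all attackers. For $1.9<\rho<3.61$ and small noise, the slow sensor reproduces the fast one exactly, although the Bode plots cross and Remark~\ref{rem:nonlin} rules out a linear filter.

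\begin{table}
\caption{Comparison of the poles $a_1=0.9$ and $a_2=0$}
\label{tab}
\begin{center}
\begin{tabular}{|c|l|}
\hline
$\rho=\gamma_1^2/\gamma_2^2$ & Conclusion\\ \hline
$\rho\le0.01$ & fast simulates slow at all $\sigma$\\
$0.01<\rho<0.19$ & no ranking on long windows\\
$\rho\ge0.19$ & slow leaks at least as much as fast\\
$\rho>1.9$ & slow simulates fast at small $\sigma$\\
$\rho\ge3.61$ & slow simulates fast at all $\sigma$\\ \hline
\end{tabular}
\end{center}
\end{table}

For the rooms in~\eqref{eq:rooms}, take $K=5$ and $N=\infty$. Formula~\eqref{eq:limit} below associates the uniform prior with the pulse $f=\frac1{12}(5,8,9,8,5)$. Its energies are $\En_1(f)=280/144$ and $\En_2(f)=358/144$. Hence
\begin{equation*}
 \sigma^2(\mmse_1-\mmse_2)\to 13/24\quad\text{as }\sigma\to\infty .
\end{equation*}
Under heavy noise, a defender who follows the bound leaves the more revealing sensor exposed.

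\section{Conclusions}\label{sec:end}

Linear sensors in white Gaussian noise can be ranked by comparing output energies, provided that the test inputs match the attack. Pulses give the exact test for estimating the change time under all priors and noise levels. For stable sensors on an infinite record, sawtooths give the test for arbitrary attacks at small noise, up to a margin and provided that the stronger sensor has no zeros on the unit circle. We have not settled the case of zero margin or of such zeros. The level $\sigma_0$ comes from a compactness argument, and an explicit value would be useful in design.

\onecolumn
\section*{Appendix}

\subsection*{A. Interpolation Between Sensors}

Let $e_0,\dots,e_K$ be the unit vectors of $\R^{K+1}$. Define the $K\times(K+1)$ matrix $U=U_K$ by $(Uc)_l=\sum_{k\le l}c_k$. Its column $Ue_k=\one_{[k,K)}$ is the difference between the steps at $k$ and at $K$. The map $U$ is a bijection from zero-sum vectors onto $\R^K$, with inverse $c_k=f_k-f_{k-1}$, where $f_{-1}=f_K=0$. For zero-sum $c$, one of $\pm Uc$ is a pulse exactly when $c$ changes sign at most once, and $Uc$ is a sawtooth exactly when $c$ has at most one positive entry. Matrices carry the Frobenius inner product and norm.

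For a sensor with energy matrix $R$, the likelihood ratio of $k^*=k$ against $k^*=K$ is, under the latter hypothesis,
\begin{equation}\label{eq:lr}
 \ell_k=\exp(X_k-\Sigma_{kk}/2),\qquad X\sim\mathcal N(0,\Sigma),\qquad \Sigma=U^\top RU/\sigma^2 .
\end{equation}
We use~\eqref{eq:lr} for any $R\succeq0$, and write $\E^R$ for the expectation. Fix a prior $\pi$ and a smooth concave function $g$ on $\R^{K+1}$. Put
\begin{equation*}
 Z=\sum_k\pi_k\ell_k,\qquad q_k=\pi_k\ell_k/Z,\qquad \phi(\ell)=Zg(q),\qquad J(R)=\E^R\phi(\ell).
\end{equation*}
Thus $q$ is the posterior, and $J(R)$ is the mean of $g(q)$ when $k^*\sim\pi$. Denote partial derivatives of $\phi$ by subscripts. Differentiation gives $\phi_i=\pi_i[g(q)+\nabla g(q)^\top(e_i-q)]$ and
\begin{equation}\label{eq:H}
 H_{ij}(\ell):=-\ell_i\ell_j\phi_{ij}(\ell)=-Zq_iq_j\,(e_i-q)^\top\nabla^2g(q)\,(e_j-q).
\end{equation}
Hence $H\succeq0$, $H\one=0$, and $H$ is homogeneous of degree one in $\ell$. Let $\Gamma(R)=U\,\E^R[H]\,U^\top\succeq0$.

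\begin{lem}\label{lem:interp}
For $R,R'\succeq0$ and $\Delta=R'-R$,
\begin{equation*}
 J(R)-J(R')=\frac1{2\sigma^2}\int_0^1\langle\Delta,\Gamma(R+t\Delta)\rangle\,\mathrm dt .
\end{equation*}
\end{lem}
\begin{proof}
Take independent $X$ and $X'$ as in~\eqref{eq:lr} for $R$ and $R'$. Then $\sqrt{1-t}\,X+\sqrt t\,X'$ corresponds to $R+t\Delta$. With $\dot\Sigma=U^\top\Delta U/\sigma^2$, Gaussian integration by parts gives, for $0<t<1$,
\begin{equation*}
 \frac{\mathrm d}{\mathrm dt}J(R+t\Delta)=\frac12\sum_{i,j}\dot\Sigma_{ij}\E[\ell_i\ell_j\phi_{ij}+\delta_{ij}\ell_i\phi_i]-\frac12\sum_i\dot\Sigma_{ii}\E[\ell_i\phi_i]=-\frac12\langle\dot\Sigma,\E H\rangle .
\end{equation*}
These steps are justified because $\phi$, $\ell_i\phi_i$ and $H$ are bounded by a multiple of $Z$.
\end{proof}

Two choices of $g$ will be used. For $\theta\in\R^{K+1}$, define the zero-sum vector $c(\theta,q)$ by $c(\theta,q)_k=q_k(\theta_k-\theta^\top q)$.

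First, let $g(q)=\sum_kq_k\theta_k^2-(\theta^\top q)^2$. Then $J$ is the least mean-square error for $\theta_{k^*}$, and $H=2Z\,c(\theta,q)c(\theta,q)^\top$. As $\sigma\to\infty$, $\ell\to\one$ in $L^1$, uniformly along the interpolation. Therefore
\begin{equation}\label{eq:limit}
 \lim_{\sigma\to\infty}\sigma^2\big(J(R_2)-J(R_1)\big)=\En_1(f)-\En_2(f),\qquad f=Uc(\theta,\pi).
\end{equation}

Second, for finitely many decisions with loss vectors $L_d=L(d,\cdot)$, let
\begin{equation*}
 g_\beta(q)=-\beta^{-1}\log\sum_d\exp(-\beta L_d^\top q).
\end{equation*}
As $\beta\to\infty$, this tends uniformly to $\min_dL_d^\top q$, so $J$ tends to the Bayes risk. With probability weights $w_d\propto\exp(-\beta L_d^\top q)$, formula~\eqref{eq:H} becomes
\begin{equation}\label{eq:soft}
 H=\frac{\beta Z}2\sum_{d,d'}w_dw_{d'}\,c(L_d-L_{d'},q)\,c(L_d-L_{d'},q)^\top .
\end{equation}

We also use the Blackwell--Le~Cam randomization criterion~\cite{blackwell}, \cite[Ch.~6]{torgersen}. For two experiments on Polish sample spaces with the same countable parameter set, a Markov kernel maps the first to the second if and only if the Bayes risk of the first is no larger for every finitely supported prior and every loss with finitely many decisions.

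\smallskip
\noindent\emph{Proof of Proposition~\ref{prop:bode}.}
The inequality $|G_1|\ge|G_2|$ is equivalent to $R_1\succeq R_2$ for all $K$. If it holds, Lemma~\ref{lem:interp} with $g_\beta$ and the randomization criterion give simulation at every $\sigma$. Conversely, simulation at every $\sigma$ makes the left side of~\eqref{eq:limit} nonnegative. For uniform $\pi$, the vector $Uc(\theta,\pi)$ ranges over $\R^K$, so $R_1\succeq R_2$. \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{thm:pulse}}

\emph{(i) implies (ii).} Let $\Delta=R_1-R_2$, and suppose first that there are finitely many decisions. Consider one term of~\eqref{eq:soft}, and write $\theta=L_d-L_{d'}$, $x=\theta^\top q$ and $c=c(\theta,q)$. The vector $(q_k\theta_k)_k$ changes sign at most once and has sum $x$. Shrink its entries with the sign of $x$ by a common factor in $[0,1]$ until the sum is zero, and call the result $\tilde c$. Then one of $\pm U\tilde c$ is a pulse, and $\|c-\tilde c\|_1\le2|x|$. Both vectors are bounded uniformly in $q$, so (i) gives
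\begin{equation*}
 (Uc)^\top\Delta\,Uc\ge-\kappa|x|,
\end{equation*}
with $\kappa$ independent of $q$ and $\beta$. Moreover $w_dw_{d'}\le\mathrm e^{-\beta|x|}$, since both weights are at most one and their ratio is $\mathrm e^{\pm\beta x}$. The term therefore contributes at least $-\kappa Z\beta|x|\mathrm e^{-\beta|x|}$ to $\langle\Delta,UHU^\top\rangle$. This quantity is bounded in absolute value by $\kappa Z$, and tends to zero pointwise as $\beta\to\infty$. Lemma~\ref{lem:interp} and dominated convergence give (ii).

For a general decision set, choose a countable dense subset of the loss vectors. The Bayes risks using its first $n$ elements decrease to the Bayes risk as $n\to\infty$, so the inequality persists.

\emph{(ii) implies (iii).} Clipping $\psi_2$ to $[0,K]$ does not increase its errors. Let $r_k$ be its mean-square error at $k$ after clipping. Let $P_k$ be the output laws of $M_1$. The estimators with values in $[0,K]$ form a convex, weakly compact subset of $L^2(\sum_kP_k)$. The function $\sum_k\pi_k(\E_k(\psi-k)^2-r_k)$ is linear in $\pi$, and convex and weakly lower semicontinuous in $\psi$. The minimax theorem~\cite{sion}, together with (ii) for quadratic loss, gives
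\begin{equation*}
 \min_\psi\max_k\big(\E_k(\psi-k)^2-r_k\big)=\max_\pi\Big(\mmse_1-\sum_k\pi_kr_k\Big)\le0 .
\end{equation*}

\emph{(iii) implies (iv).} Take $\psi_2$ to be the posterior mean, and average~\eqref{eq:leak} over the prior.

\emph{(iv) implies (i).} Let $f\ne0$ be a pulse with a maximum at index $m$. The weights
\begin{equation*}
 \pi_k\propto\frac{f_k-f_{k-1}}{m+\frac12-k},\qquad k=0,\dots,K,
\end{equation*}
are nonnegative. They define a prior with mean $m+\frac12$, because the increments of $f$ sum to zero. For $\theta_k=-k$ we get $c(\theta,\pi)_k=\pi_k(m+\frac12-k)$, so $Uc(\theta,\pi)$ is a positive multiple of $f$. Now (iv) and~\eqref{eq:limit} give $\En_1(f)\ge\En_2(f)$. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{thm:saw}}

For a general loss, $H(\ell)$ has no useful sign pattern. We show that at small noise its mean does: each short diagonal block of $\Gamma$ is close to a sum of matrices $ff^\top$ with $f$ a sawtooth. Lemma~\ref{lem:alg} gives an algebraic condition for this, and Lemma~\ref{lem:local} verifies it by integration by parts.

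Write $x\wedge y=xy^\top-yx^\top$, so that $\|x\wedge y\|=\sqrt2\,|x|\dist(y,\R x)$. Let $\mathcal C_n$ be the convex cone generated by the matrices $cc^\top$, where $c\in\R^{n+1}$ has zero sum and at most one positive entry. For a matrix $H$ of order $n+1$ and $z\in\R^n$, put
\begin{equation*}
 \delta(H,z)=\sum_{j=0}^n\big\|(z-U_ne_j)\wedge U_nHe_j\big\| .
\end{equation*}

\begin{lem}\label{lem:alg}
For each $n\ge1$ and $\eta>0$ there is $\kappa$ such that, for all $z\in\R^n$ and all $H\succeq0$ with $H\one=0$,
\begin{equation*}
 \dist(H,\mathcal C_n)\le\eta\tr H+\kappa\,\delta(H,z).
\end{equation*}
\end{lem}
\begin{proof}
Suppose not. Since $\dist(H,\mathcal C_n)\le\tr H$, there is a sequence of pairs $(H,z)$ with $\tr H=1$, $\dist(H,\mathcal C_n)>\eta$ and $\delta(H,z)\to0$. Pass to a subsequence with $H\to H^\infty$. We obtain a contradiction by showing that $H^\infty\in\mathcal C_n$.

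Write $z=U_n\alpha$ with $\one^\top\alpha=1$. As $U_n$ is invertible on zero-sum vectors, $(\alpha-e_j)\wedge He_j\to0$ for every $j$. Let $Q(\alpha)=\alpha\alpha^\top-\diag\alpha$. For $i\ne j$ and $v=\alpha_je_i-\alpha_ie_j$, we have
\begin{equation}\label{eq:two}
 v^\top Q(\alpha)v=-\alpha_i\alpha_j(\alpha_i+\alpha_j).
\end{equation}
Abbreviate $T_{ij}=(e_i-e_j)(e_i-e_j)^\top\in\mathcal C_n$. Along a further subsequence, one of two cases occurs.

\emph{Case 1: $\alpha$ converges.} Denote its limit by $\alpha$ again. If $\alpha=e_k$, then column $j$ of $H^\infty$ is parallel to $e_j-e_k$ for every $j\ne k$. Hence $H^\infty=\sum_{j\ne k}H^\infty_{jj}T_{jk}\in\mathcal C_n$.

Otherwise $H^\infty e_j=t_j(\alpha-e_j)$ for all $j$ and some scalars $t_j$. Symmetry gives $\alpha\wedge t=0$, so $H^\infty=sQ(\alpha)$ with $s\ne0$. If $s<0$, the diagonal entries force $0\le\alpha_i\le1$, and $H^\infty=|s|\sum_{i<j}\alpha_i\alpha_jT_{ij}\in\mathcal C_n$. If $s>0$, then~\eqref{eq:two} shows that only one entry $\alpha_k$ is positive, and
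\begin{equation*}
 Q(\alpha)=(\alpha-e_k)(\alpha-e_k)^\top+\sum_{j\ne k}(-\alpha_j)T_{jk}\in\mathcal C_n .
\end{equation*}

\emph{Case 2: $r=|\alpha|\to\infty$ and $\alpha/r\to c$.} Here $c$ is a unit vector with zero sum. We have $He_j=t_j(\alpha-e_j)+o(1/r)$, that is, $H=\alpha t^\top-\diag t+o(1/r)$. Symmetry gives $\alpha\wedge t=o(1/r)$, so $t=s\alpha+o(1/r^2)$ for scalars $s$. Thus
\begin{equation*}
 H=sQ(\alpha)+o(1/r).
\end{equation*}
Taking traces gives $sr^2\to1$, and hence $H^\infty=cc^\top$. If $c$ had two positive entries $c_i$ and $c_j$, then~\eqref{eq:two} and $|v|\le r$ would give
\begin{equation*}
 0\le v^\top Hv=-r\,c_ic_j(c_i+c_j)+o(r),
\end{equation*}
which is impossible. So $H^\infty\in\mathcal C_n$.
\end{proof}

\begin{lem}\label{lem:local}
For each $n\ge1$, $\eta>0$ and $\nu>0$ there is $\sigma_0>0$ with the following property. For all $K$, $\pi$ and $g$, all $R\succeq\nu I$, all $\sigma\le\sigma_0$, and every interval $S\subset\{0,\dots,K-1\}$ of length $n$, the matrix $\Gamma=\Gamma(R)$ satisfies
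\begin{equation*}
 \dist\big(\Gamma_{SS},\,U_n\mathcal C_nU_n^\top\big)\le\eta\tr\Gamma_{SS}.
\end{equation*}
\end{lem}
\begin{proof}
Let $p_k(v)$ be the density of $\mathcal N(Ue_k,\sigma^2R^{-1})$ on $\R^K$. Under $p_K$, the ratios $p_k/p_K$ have the law~\eqref{eq:lr}. By homogeneity, $\E^RH=\int H(p(v))\,\mathrm dv$, and from now on $H$ means $H(p(v))$.

Put $\tilde\nabla=\sigma^2R^{-1}\nabla_v$, so that $\tilde\nabla p_k=(Ue_k-v)p_k$. The function $F_i(v)=\phi_i(p(v))$ is a smooth function of the posterior, so it is bounded and has a bounded gradient. Since $H\one=0$,
\begin{equation*}
 p_i\tilde\nabla F_i=-\sum_jH_{ij}(Ue_j-v)=-UHe_i .
\end{equation*}
Let $\chi_z(v)$ be the density at $z\in\R^n$ of $\mathcal N(v_S,\sigma^2(R^{-1})_{SS})$. Then
\begin{equation}\label{eq:chi}
 (\tilde\nabla\chi_z)_S=(z-v_S)\chi_z,\qquad \int\chi_z\,\mathrm dz=1,\qquad \int|z-v_S|\chi_z\,\mathrm dz\le\sigma\sqrt{n/\nu}.
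\end{equation}
The components of $\tilde\nabla$ commute, and $\chi_zp_i$ is a Schwartz function of $v$. Integration by parts therefore gives $\int\tilde\nabla(\chi_zp_i)\wedge\tilde\nabla F_i\,\mathrm dv=0$. The $SS$ block of this identity is
\begin{equation}\label{eq:curl}
 \int\chi_z\,\big(z+(Ue_i)_S-2v_S\big)\wedge(UHe_i)_S\,\mathrm dv=0 .
\end{equation}

Next we merge the change times whose inputs agree on $S=\{b,\dots,b+n-1\}$. This step removes the dependence on $K$. Define $\Lambda:\R^{K+1}\to\R^{n+1}$ by $\Lambda e_i=e_{\min(n,\max(0,i-b))}$, so that $(Uc)_S=U_n\Lambda c$ for all $c$. Set
\begin{equation*}
 \tilde H=\Lambda H\Lambda^\top,\qquad H^z=\int\chi_z\tilde H\,\mathrm dv,\qquad \bar H=\int\tilde H\,\mathrm dv=\int H^z\,\mathrm dz .
\end{equation*}
These matrices are positive semidefinite and annihilate $\one$, and $\Gamma_{SS}=U_n\bar HU_n^\top$. Summing~\eqref{eq:curl} over the $i$ with $\Lambda e_i=e_j$ gives
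\begin{equation*}
 (z-U_ne_j)\wedge U_nH^ze_j=2\int\chi_z\,(z-v_S)\wedge U_n\tilde He_j\,\mathrm dv .
\end{equation*}
Take norms, sum over $j$ and integrate over $z$. By~\eqref{eq:chi} and $|\tilde He_j|\le\tr\tilde H$,
\begin{equation*}
 \int\delta(H^z,z)\,\mathrm dz\le\kappa_n\,\sigma\nu^{-1/2}\tr\bar H,
\end{equation*}
where $\kappa_n$ depends only on $n$. The distance to a convex cone is sublinear. Applying Lemma~\ref{lem:alg} with a parameter $\eta'$ to each $H^z$ thus gives
\begin{equation*}
 \dist(\bar H,\mathcal C_n)\le\int\dist(H^z,\mathcal C_n)\,\mathrm dz\le\big(\eta'+\kappa\kappa_n\sigma\nu^{-1/2}\big)\tr\bar H .
\end{equation*}
Finally, $\|U_n\|\le n$. Also $\tr\bar H\le4\tr\Gamma_{SS}$, because $|c|\le2|U_nc|$ for zero-sum $c$. It suffices to take $\eta'=\eta/(8n^2)$, and then $\sigma_0$ with $\kappa\kappa_n\sigma_0\nu^{-1/2}\le\eta'$.
\end{proof}

\smallskip
\noindent\emph{Proof of part (a).}
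Let $\mu=\min_{|z|=1}|G_1(z)|^2>0$, so that $R_1\succeq\mu I$ for every $K$. Put
\begin{equation*}
 \nu=\frac{\varepsilon\mu}{2(1+\varepsilon)},\qquad R_0=R_2+\nu I,\qquad \Delta=R_1-R_0 .
\end{equation*}
Every sawtooth satisfies $\En_1(f)-\En_2(f)\ge\frac{\varepsilon}{1+\varepsilon}\En_1(f)\ge2\nu|f|^2$, and hence $f^\top\Delta f\ge\nu|f|^2$. Moreover $R_0+t\Delta\succeq\nu I$ for $0\le t\le1$. By stability, $\Delta_{lm}=r(l-m)$ for an absolutely summable sequence $r$ that does not depend on $K$. Choose an integer $W\ge1$ with
\begin{equation}\label{eq:W}
 \sum_{j\in\mathbb Z}|r(j)|\min(1,|j|/W)\le\nu/2 .
\end{equation}

Fix $t$ and write $\Gamma=\Gamma(R_0+t\Delta)$. Let $S$ be an interval of length $n\le W$. A sawtooth on $S$, extended by zeros, is still a sawtooth. So $\Delta_{SS}-\nu I$ has a nonnegative inner product with every element of $U_n\mathcal C_nU_n^\top$. Its norm is at most $\sqrt W(\|r\|_1+\nu)$. Apply Lemma~\ref{lem:local} for $n=1,\dots,W$, with $\eta=\nu/(2\sqrt W(\|r\|_1+\nu))$. This gives $\sigma_0>0$, independent of $K$, $\pi$, $g$ and $t$, such that
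\begin{equation}\label{eq:block}
 \langle\Delta_{SS},\Gamma_{SS}\rangle\ge\tfrac\nu2\tr\Gamma_{SS}\qquad\text{for all }\sigma\le\sigma_0 .
\end{equation}

Sum~\eqref{eq:block} over the nonempty sets $S=[b,b+W)\cap\{0,\dots,K-1\}$, indexed by $b\in\mathbb Z$, and divide by $W$. Two indices $l$ and $m$ both lie in $\max(0,W-|l-m|)$ of these sets. Therefore
\begin{equation*}
 \langle\Delta-\Delta',\Gamma\rangle\ge\tfrac\nu2\tr\Gamma,\qquad \Delta'_{lm}=r(l-m)\min(1,|l-m|/W).
\end{equation*}
By~\eqref{eq:W}, the operator norm of $\Delta'$ is at most $\nu/2$. Since $\Gamma\succeq0$, it follows that $\langle\Delta,\Gamma\rangle\ge0$.

Lemma~\ref{lem:interp} now gives $J(R_1)\le J(R_0)$. It also gives $J(R_0)\le J(R_2)$, because $R_0\succeq R_2$. Taking $g=g_\beta$ and letting $\beta\to\infty$ orders the Bayes risks for every loss with finitely many decisions. Since $\sigma_0$ does not depend on $K$, this holds for every finitely supported prior on $\{0,1,2,\dots\}$. The randomization criterion provides the kernel.

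\smallskip
\noindent\emph{Proof of part (b).}
Let $f\ne0$ be a sawtooth. For $K$ large enough, $f=Uc$, where $c$ has zero sum and a single positive entry $c_k$. Under $k^*=k$, couple the two outputs through the simulator. Each ratio $\ell_j/\ell_k$ for $M_2$ is then the conditional expectation, given the output of $M_2$, of the same ratio for $M_1$. For $t>0$, the function $x\mapsto\prod_{j\ne k}x_j^{tc_j}$ is convex on the positive orthant, since its exponents are nonpositive. By Jensen's inequality, the quantity
\begin{equation*}
 \log\E_k\prod_{j\ne k}(\ell_j/\ell_k)^{tc_j}=\log\E_k\exp\Big(t\sum_jc_j\log\ell_j\Big)
\end{equation*}
is at least as large for $M_1$ as for $M_2$. For $M_i$, the sum on the right is Gaussian with variance $\En_i(f)/\sigma^2$, so the quantity equals $t^2\En_i(f)/(2\sigma^2)+O(t)$. Letting $t\to\infty$ gives $\En_1(f)\ge\En_2(f)$. \hfill$\blacksquare$

\end{document}
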